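# On the Approximation Power of Two-Layer Networks with Arbitrary Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis determined how many random ReLUs are needed to approximate smooth functions on the $d$-dimensional cube. We show that the answer barely changes when all weights are trained, their size is unrestricted, and every unit has its own activation. Our main theorem holds under every log-concave distribution: as an approximator of smooth functions, such a network of width $r$ is worth only $r\log(2r)\cdot\mathrm{poly}(d,1/\epsilon)$ bits. This determines the width needed for Sobolev balls on the cube up to a polynomial factor and a small change in accuracy, uniformly in all parameters. It also gives a separation between depths two and three that is optimal, up to the constant in the exponent, at every large Lipschitz constant.

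## 1 Introduction

### 1.1 Background and motivation

Hsu et al. (2021) studied two-layer ReLU networks whose bottom layer is drawn at random. Put $k=L/\epsilon$ and
$$\mathcal E(k,d):=\min\left(k^2\log\left(\frac d{k^2}+2\right),\ d\log\left(\frac{k^2}d+2\right)\right).$$
They proved that width $\exp(\Theta(\mathcal E(k,d)))$ is necessary and sufficient for such networks to approximate $L$-Lipschitz functions on $[-1,1]^d$ to $L_2$ error $\epsilon$.

Their lower-bound counts dimensions, so it needs the features to be chosen before the target. For general networks they point to Maiorov (1999), whose theorem gives no information until $\epsilon$ is small in terms of $d$. This leaves two questions.

- In high dimension, how much width can be saved by training the weights and choosing the activations?
- How large must the Lipschitz constant be before a third layer helps, and how much can it help?

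We answer both for the most general two-layer network, a sum $\sum_{j\le r}\sigma_j(\langle w_j,x\rangle)$ of arbitrary ridge functions. The difficulty is that each unit has infinitely many degrees of freedom. Moreover, nearly parallel units can cancel, so a bound on the network gives no bound on its units.

### 1.2 Our results

Our results come from answering the following question.

> *How much information about a smooth function can one hidden unit carry?*

**Theorem 1 (Informal compression theorem).** *Let $\mu$ be any isotropic log-concave distribution on $\mathbb R^d$. There is a list of $\exp(r\log(2r)\,\mathrm{poly}(d,L/\eta))$ functions that approximates every centered $L$-Lipschitz function in $L_2(\mu)$ as well as the best two-layer network of width $r$, up to additive error $\eta$.*

**Theorem 2 (Informal bounds for Sobolev functions).** *Let $Q(\epsilon)$ be the number of Fourier modes needed to $\epsilon$-approximate the ball of radius $\gamma$ in the periodic Sobolev space $H^s$. The width that arbitrary two-layer networks need for this ball lies between $Q((1+\tau)\epsilon)/\mathrm{poly}(d,\gamma/\epsilon,1/\tau)$ and $Q(\epsilon)$.*

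**Theorem 3 (Informal lower-bound for Lipschitz functions).** *Let $d$ and $k=L/\epsilon$ exceed an absolute constant. There is an explicit $L$-Lipschitz function on $[-1,1]^d$ that a three-layer ReLU network of size $O(kd^2)$ can $\epsilon$-approximate, but for which every two-layer network needs width $\exp(\Omega(\mathcal E(k,d)))$.*

| Distribution | Target | Width of any two-layer network | Theorem |
|---|---|---|---|
| Cube | Sobolev ball | $\ge Q((1+\tau)\epsilon)/\mathrm{poly}$ | 2 / 13 |
| Cube | Explicit, Lipschitz | $\ge\exp(\Omega(\mathcal E(k,d)))$ | 3 / 14 |
| Any isotropic log-concave | Lipschitz, $k\le d^{a}$ | $\ge d^{\Omega(k^2)}$ | 16 |
| Any isotropic log-concave | Explicit, depth three, size $\mathrm{poly}(n)$ | $\ge2^{\Omega(n)}$ | 17 |

**Discussion.** Theorem 3 matches the upper-bound of Hsu et al. So for worst-case Lipschitz targets, random ReLUs are optimal among all two-layer networks, up to the constant in the exponent. It also follows that superpolynomial depth separation on the cube is possible exactly when $L/\epsilon$ is unbounded, however slowly it grows.

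Along the way we show that the activations can be replaced by polynomials of polynomially bounded degree (Theorem 9). For any non-polynomial $C^\infty$ activation, a univariate polynomial of degree $D$ is a locally uniform limit of networks with $D+1$ units (Pinkus, 1999, Section 3). Hence on a convex body the sigmoid approximates Lipschitz functions as well as any choice of activations, at polynomially larger width.

Theorem 1 fails for general distributions. If $\mu$ lives on tiny balls around $\{-1,1\}^d$, one unit with $w\propto(1,2,4,\dots)$ approximates every Lipschitz function. It also fails at depth three, where one special activation makes $O(d)$ units universal (Maiorov and Pinkus, 1999).

### 1.3 Our techniques

#### 1.3.1 Compression

1. We smooth the network and group its directions into clusters of nearly parallel lines. A differential operator isolates each cluster. We never bound individual units. We bound their moments along one chord of the domain, and divided differences carry these bounds to all other points. This gives polynomial activations of degree $D=\mathrm{poly}(r,d,L/\eta)$.
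2. For fixed directions, such networks form a space with at most $r$ dimensions in each degree. Averaging over small dilations barely moves a smooth function, and the trace of this operator on the space is at most a multiple of the harmonic sum. So the effective dimension is proportional to $r\log D$ rather than $rD$.
3. We count the possible spaces as the directions vary, using sign patterns of polynomials.

#### 1.3.2 Lower-bounds

Theorem 2 follows from compression by comparing volumes. For Theorem 3, we regard a target $F(y,z)$ as a family of functions of $y$ indexed by $z$. Step 2 turns a network for $F$ into a short list of fixed features for the whole family. A dimension argument then applies.

### 1.4 Related work

**Ridge approximation.** Maiorov (1999) found the order $\epsilon^{-(d-1)/s}$ of the width for Sobolev classes on the Euclidean ball with $d$ fixed. Theorem 2 is a high-dimensional counterpart. Because of its polynomial factor, it does not recover his exact exponent for fixed $d$.

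On the ball, projection onto polynomials preserves ridge functions (see Logan and Shepp, 1975), and the same is true in Gaussian space. This makes steps 1 and 2 easy in those settings, but it fails on the cube. Step 3 follows Maiorov's use of Warren's theorem. Annihilating ridge functions by derivatives is classical (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999). What we need in addition are estimates that stay uniform as directions merge.

**Depth separation.** Separations under particular distributions are due to Eldan and Shamir (2016), Daniely (2017), Venturi et al. (2022), Safran et al. (2025) and Safran (2026). Like Daniely, we use an oscillating function of an inner product. Passing from a hard family to a single hard function is an idea of Malach and Shalev-Shwartz (2022).

The closest result is by Zhu and Ren (2027). Using a rank test, they prove an $e^{\Omega(d)}$ lower-bound against arbitrary ridge sums on the cube at $k=\Theta(\sqrt d)$. Using fewer coordinates, this gives $\exp(\Omega(\min(k^2,d)))$. That bound does not grow with $d$ when $k$ is fixed, nor with $k$ when $d$ is fixed. Theorem 3 gives the optimal growth in both regimes.

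## 2 Preliminaries

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $\mathbb B(R)$ for the ball of radius $R$ about the origin, and $\partial_u$ for the derivative along $u$. Norms and distances of functions are in $L_2(\mu)$. Asymptotic constants and the polynomials denoted $\mathrm{poly}$ are absolute.

Throughout, $\mu$ is log-concave and isotropic (mean zero, identity covariance). The uniform measure on $[-1,1]^d$ is covered after scaling by $\sqrt3$. Let $p$ be the upper semicontinuous density of $\mu$, and let $U:=\ln(\|p\|_\infty/p)$. This is a convex function with values in $[0,\infty]$.

**Fact 4.** *We have $\|p\|_\infty\ge2^{-7d}$, $U\le5d$ on $\mathbb B(1/9)$, and $|x|\le O(d^2)(U(x)+1)$ for all $x$.*

**Proof.** The first two bounds follow from Lovász and Vempala (2007, Theorem 5.14). By convexity, $U\le5d+1$ on the ball of radius $1/18$ about $x/(U(x)+2)$. This ball therefore has mass at least $e^{-O(d\log2d)}$. The third bound now follows from the tail estimate $\mu(|x|>t\sqrt d)\le e^{1-t}$ (their Lemma 5.17). ∎

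### 2.2 Two-layer network approximation

**Definition 5 (Networks and width).** For unit vectors $W=(w_1,\dots,w_r)$, let $\mathrm{Net}(W)$ be the set of functions $\sum_j\sigma_j(\langle w_j,x\rangle)$ with locally integrable $\sigma_j:\mathbb R\to\mathbb R$. Let $\mathrm{Width}_\epsilon(f)$ be the least $r$ for which some such function is within distance $\epsilon$ of $f$.

Biases, scales and output weights are absorbed into the $\sigma_j$.

**Definition 6 (Smoothness).** A locally Lipschitz $f$ is *$B$-smooth* if $\|f\|+\|(1+|x|)\,|\nabla f|\,\|\le B$.

An $L$-Lipschitz function with $|\mathbb Ef|\le L$ is $4\sqrt dL$-smooth. On the cube, a trigonometric polynomial of $H^1$ norm at most $\gamma$ is $3\sqrt d\gamma$-smooth.

**Lemma 7 (Contracting the domain).** *For $0<\delta\le1/2$ and $|z|\le1/9$, write $h_{\delta,z}(x):=h((1-\delta)x+\delta z)$. Then*
$$\int h_{\delta,z}^2\,e^{\delta U}\,d\mu\le e^{7\delta d}\|h\|^2 .$$
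*If $f$ is $B$-smooth, then $\|f_{\delta,z}-f\|\le2\delta e^{4\delta d}B$.*

**Proof.** Let $y=(1-\delta)x+\delta z$. Convexity gives $U(y)\le(1-\delta)U(x)+5\delta d$, that is, $p(x)e^{\delta U(x)}\le e^{5\delta d}p(y)$. Changing variables costs $(1-\delta)^{-d}\le e^{2\delta d}$, which proves the first claim.

The derivative of $f(y)$ in $\delta$ is $\langle\nabla f(y),z-y\rangle/(1-\delta)$, whose absolute value is at most $2(1+|y|)|\nabla f(y)|$. Apply the first claim to this function and integrate in $\delta$. ∎

## 3 Compressing two-layer networks

**Theorem 8 (Formal version of Theorem 1).** *Fix $\mu$, $r\ge1$ and $0<\eta\le B$. There is $\Lambda\le r\log(2r)\,\mathrm{poly}(d,B/\eta)$ with the following properties.*

1. *For every $W=(w_1,\dots,w_r)$ there is a linear space $V_W$ of dimension at most $\Lambda$ such that every $B$-smooth $f$ satisfies*
$$\mathrm{dist}(f,V_W)\le\mathrm{dist}(f,\mathrm{Net}(W))+\eta.$$
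2. *There is a single set $\mathcal N$ of at most $e^\Lambda$ functions such that every $W$ and every $B$-smooth $f$ satisfy*
$$\mathrm{dist}(f,\mathcal N)\le\mathrm{dist}(f,\mathrm{Net}(W))+\eta.$$

The main step is a reduction to polynomial activations. Let
$$\mathcal P_D(W):=\mathrm{Span}\{\langle w_j,x\rangle^m:\ j\le r,\ 0\le m\le D\}.$$

**Theorem 9 (Polynomial activations suffice).** *Fix $\mu$, $r\ge1$ and $0<\eta\le B$. There are a compact convex set $\Omega\supseteq\mathbb B(1/9)$ and a degree $D\le\mathrm{poly}(r,d,B/\eta)$ such that the following holds. For every $W$, every $B$-smooth $f$ and every $g\in\mathrm{Net}(W)$, some $h\in\mathcal P_D(W)$ satisfies*
$$\|f-h\mathbf 1_\Omega\|\le\|f-g\|+\eta.$$
*If $\mu$ is uniform on a convex body, then $\Omega$ is that body.*

Sections 3.1 and 3.2 prove Theorem 9. Section 3.3 bounds the effective dimension of $\mathcal P_D(W)$, and Section 3.4 proves Theorem 8. By scaling we take $B=1$. We set
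$$\delta:=\frac{\eta}{100d},\qquad M:=\lceil\delta^{-2}\rceil,\qquad N:=M+r^2+r,$$
$$\Omega:=\{U\le M\},\qquad\rho:=\delta/18,\qquad\Omega^+:=\Omega+\mathbb B(\rho).$$
By Fact 4, $\mathbb B(1/9)\subseteq\Omega\subseteq\mathbb B(R)$ for some $1\le R\le N^{O(1)}$.

### 3.1 Smoothing the network

**Lemma 10.** *Let $f$ be $1$-smooth, and let $g\in\mathrm{Net}(W)$ satisfy $\|f-g\|\le1$. There is $\tilde g\in\mathrm{Net}(W)$ with $C^\infty$ activations such that $\|f-\tilde g\|\le\|f-g\|+\eta/4$ and $\|\tilde g\mathbf 1_{\Omega^c}\|\le\eta/4$. Moreover, for all $x\in\Omega^+$ and all vectors $u_1,\dots,u_N$,*
$$|\partial_{u_1}\cdots\partial_{u_N}\tilde g(x)|\le N^{O(N)}\prod_i|u_i|.\tag{1}$$

**Proof.** We use the classical Ehrenpreis cutoff, built by repeated convolution. Let $Z=Z_0+\dots+Z_N$ be a sum of independent vectors. Here $Z_0$ has a $C^\infty$ density that is supported in $\mathbb B(1/36)$ and bounded by $e^{O(d^2)}$. The others are uniform on $[-a,a]^d$ with $a=1/(36N\sqrt d)$. Thus $|Z|\le1/18$.

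The derivative along $u$ of a uniform factor is a measure of total variation at most $36Nd|u|$. Placing one derivative on each uniform factor shows that the density $\zeta$ of $Z$ satisfies
$$\|\partial_{u_1}\cdots\partial_{u_N}\zeta\|_\infty\le e^{O(d^2)}(36Nd)^N\prod_i|u_i|.$$
Define
$$\tilde g(x):=\mathbb E\,g_{\delta,Z}(x)=\int g(\delta z)\,\zeta\big(z-\tfrac{1-\delta}{\delta}x\big)\,dz.$$
This operation sends each ridge function to a $C^\infty$ ridge function with the same direction. Since $\|g\|\le2$, Lemma 7 gives
$$\|f-\tilde g\|\le2\delta e^{4\delta d}+e^{4\delta d}\|f-g\|,\qquad\|\tilde g\mathbf 1_{\Omega^c}\|\le2e^{4\delta d-\delta M/2}.$$
These imply the first two claims.

Now let $x$ be within $\rho$ of $x_0\in\Omega$. The integrand is supported on a set of volume at most $1$. On that set, $\delta z\in(1-\delta)x_0+\delta\mathbb B(1/9)\subseteq\Omega$. Since $p\ge2^{-7d}e^{-M}$ on $\Omega$, Cauchy–Schwarz bounds the integral of $|g(\delta z)|$ over the set by $2(\delta^{-d}2^{7d}e^M)^{1/2}$. Differentiating under the integral gives (1), because $N\ge\max(M,d^2,1/\delta)$. ∎

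### 3.2 Replacing the activations by polynomials

The next lemma requires no separation between the points.

**Lemma 11.** *Let $t_1,\dots,t_r\in[-1,1]$, and suppose $|\sum_jc_jt_j^m|\le A$ for $0\le m<r$. If $P$ is a polynomial of degree $\ell\ge1$ with $|P|\le1$ on $[-1,1]$, then $|\sum_jc_jP(t_j)|\le e^2\ell^{2r}A$.*

**Proof.** Newton's interpolation formula, with repeated nodes allowed, gives
$$P(t_j)=\sum_{m<r}P[t_1,\dots,t_{m+1}]\prod_{i\le m}(t_j-t_i).$$
By Markov's inequality for derivatives, the divided difference is at most $\|P^{(m)}\|_\infty/m!\le\ell^{2m}/m!$ in absolute value. The coefficients of $\prod_{i\le m}(t-t_i)$ have absolute sum at most $2^m$. Multiply by $c_j$ and sum over $j$. ∎

**Proof of Theorem 9.** If $\|f-g\|>1$, take $h=0$. Otherwise take $\tilde g$ from Lemma 10. It suffices to find $h\in\mathcal P_D(W)$ with $|\tilde g-h|\le\eta/4$ on $\Omega$.

*Clusters.* Let $\theta:=\rho/(3rR)$. Join $i$ and $j$ when the lines spanned by $w_i$ and $w_j$ make an angle less than $\theta$. Call the connected components clusters.

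Fix a cluster $J$ and one of its directions $w$. After changing signs, $|w_j-w|\le r\theta$ for all $j\in J$.

*A common chord.* Let $x^-$ and $x^+$ minimize and maximize $\langle w,\cdot\rangle$ over $\Omega^+$. For $x\in\Omega$, both $\langle w,x-x^-\rangle$ and $\langle w,x^+-x\rangle$ are at least $\rho$, and $|x-x^\pm|\le3R$. By the choice of $\theta$,
$$\langle w_j,x^-\rangle\le\langle w_j,x\rangle\le\langle w_j,x^+\rangle\qquad(j\in J,\ x\in\Omega).$$
Write $x^\pm=o\pm u$. Then $1/9\le\langle w_j,u\rangle\le|u|\le2R$. For $j\in J$ put
$$v_j:=w_j/\langle w_j,u\rangle,\qquad t_j(x):=\langle v_j,x-o\rangle.$$
Each $t_j$ maps $\Omega$ into $[-1,1]$, and $t_j(o+tu)=t$. By convexity, the chord $\{o+tu:|t|\le1\}$ lies in $\Omega^+$. Write the $j$th unit of $\tilde g$ as $s_j(t_j(x))$.

*Isolating the cluster.* For $i\notin J$ and $j\in J$, choose a vector $a_{ij}$ with
$$\langle a_{ij},w_i\rangle=0,\qquad\langle a_{ij},v_j\rangle=1,\qquad|a_{ij}|\le2R/\sin\theta\le N^{O(1)}.$$
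Define a homogeneous differential operator of order $r^2$ by
$$\mathcal D:=\sum_{\emptyset\ne I\subseteq J}(-1)^{|I|+1}\,\partial_u^{\,r^2-|I|(r-|J|)}\prod_{j\in I}\prod_{i\notin J}\partial_{a_{ij}}.$$
Every term annihilates every unit outside $J$. For $l\in J$, the operator sends $s_l(t_l(\cdot))$ to $s_l^{(r^2)}(t_l(\cdot))$ multiplied by
$$1-\prod_{j\in J}\Big(1-\prod_{i\notin J}\langle a_{ij},v_l\rangle\Big).$$
This multiplier equals $1$, because the factor with $j=l$ vanishes.

Fix $x\in\Omega$ and $0\le m<r$, and let $H(t):=\sum_{j\in J}t_j(x)^ms_j(t)$. By the preceding calculation,
$$H^{(N)}(t)=\big(\mathcal D\,\partial_{x-o}^{\,m}\,\partial_u^{\,N-r^2-m}\,\tilde g\big)(o+tu).$$
The right side has fewer than $2^r$ terms. Each is an $N$th derivative along vectors of length at most $N^{O(1)}$. So (1) gives $|H^{(N)}|\le N^{O(N)}$ on $[-1,1]$.

*Truncation.* Expand $s_j=\sum_\ell c_{j\ell}P_\ell$ in Chebyshev polynomials. The series converges uniformly on $[-1,1]$ because $s_j$ is smooth.

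For $\ell\ge2N$, Jackson's theorem (Cheney, 1966, Chapter 4) gives a polynomial of degree less than $\ell$ within $(\pi/\ell)^N\|H^{(N)}\|_\infty$ of $H$ on $[-1,1]$. The $\ell$th Chebyshev coefficient of $H$ is at most twice this distance. Hence there is an integer $D_0$ with $2N\le D_0\le N^{O(1)}$, depending only on $N$, such that
$$\Big|\sum_{j\in J}c_{j\ell}\,t_j(x)^m\Big|\le(D_0/\ell)^N\qquad(\ell\ge2N,\ 0\le m<r,\ x\in\Omega).$$
Take $D:=D_0^2$. For $\ell>D$, Lemma 11 and $N\ge8r$ give
$$\Big|\sum_{j\in J}c_{j\ell}P_\ell(t_j(x))\Big|\le e^2\ell^{2r-N/2}\le e^2\ell^{-N/4}.$$
Do this for every cluster, and set $h(x):=\sum_j\sum_{\ell\le D}c_{j\ell}P_\ell(t_j(x))$. Then $h\in\mathcal P_D(W)$, and on $\Omega$,
$$|\tilde g-h|\le re^2\sum_{\ell>D}\ell^{-N/4}\le\eta/4.\qquad∎$$

### 3.3 The effective dimension of polynomial networks

Let $\mathcal H$ be the subspace of $L_2(\mu)$ consisting of functions that vanish outside $\Omega$, and write $\|h\|_\Omega:=\|h\mathbf 1_\Omega\|$. We view functions as elements of $\mathcal H$ by restricting them to $\Omega$. Let $\Pi_W$ be the orthogonal projection of $\mathcal H$ onto $\mathcal P_D(W)$.

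**Lemma 12.** *For every $\alpha>0$ there is an operator $S$ on $\mathcal H$ of norm at most $1$ such that $\|f-Sf\|_\Omega\le4d/\alpha$ for every $1$-smooth $f$. For every $W$, its Hilbert–Schmidt norm on $\mathcal P_D(W)$ satisfies*
$$\|S\Pi_W\|_{\mathrm{HS}}^2\le r\alpha\,(1+\ln(D+1)).$$

**Proof.** For $t\ge0$ let $G_th(x):=e^{-4dt}h(e^{-t}x)$. Since $e^{-t}\Omega\subseteq\Omega$, Lemma 7 with $z=0$ shows that $G_t$ is a contraction on $\mathcal H$ for small $t$. By the semigroup property it is a contraction for all $t$. Define
$$S:=\alpha\int_0^\infty e^{-\alpha t}G_t\,dt,\qquad Ah:=4dh+\langle x,\nabla h\rangle .$$
Then $\|S\|\le1$. For $1$-smooth $f$ we have $f-G_tf=\int_0^tG_{t'}Af\,dt'$ and $\|Af\|_\Omega\le4d$. This gives $\|f-Sf\|_\Omega\le4d/\alpha$.

On homogeneous polynomials of degree $m$, the operator $S$ is multiplication by $\alpha/(\alpha+4d+m)$. So $S=\alpha(\alpha+A)^{-1}$ on polynomials, and $S$ preserves $\mathcal P_D(W)$.

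For any polynomial $v$, differentiating $\|G_tv\|_\Omega^2\le\|v\|_\Omega^2$ at $t=0$ gives $\langle Av,v\rangle\ge0$. Taking $v=Sh$,
$$\langle h,Sh\rangle=\langle v+\alpha^{-1}Av,\ v\rangle\ge\|Sh\|_\Omega^2 .$$
Sum this over an orthonormal basis of $\mathcal P_D(W)$. That space is the direct sum of its homogeneous parts, each of dimension at most $r$. Therefore
$$\|S\Pi_W\|_{\mathrm{HS}}^2\le\mathrm{Tr}\big(S|_{\mathcal P_D(W)}\big)\le r\sum_{m=0}^D\frac{\alpha}{\alpha+4d+m}\le r\alpha\,(1+\ln(D+1)).\qquad∎$$

### 3.4 Proof of Theorem 8

Apply Theorem 9 with $\eta/4$ in place of $\eta$, and Lemma 12 with $\alpha=16d/\eta$. We have $\|f-S\Pi_Wf\|_\Omega\le\eta/4+\|f-\Pi_Wf\|_\Omega$. Both $S\Pi_Wf$ and $\Pi_Wf$ vanish outside $\Omega$, so
$$\|f-S\Pi_Wf\|\le\|f-\Pi_Wf\|+\eta/4\le\mathrm{dist}(f,\mathrm{Net}(W))+\eta/2.\tag{2}$$

*Part 1.* Let $V_W$ be spanned by the left singular vectors of $S\Pi_W$ whose singular values exceed $\eta/4$. By Lemma 12,
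$$\dim V_W\le16\,r\alpha\,(1+\ln(D+1))/\eta^2\le r\log(2r)\,\mathrm{poly}(d,1/\eta).$$
Since $\|f\|\le1$, the function $S\Pi_Wf$ is within $\eta/4$ of the unit ball of $V_W$. With (2), this proves Part 1.

*Part 2.* Let $W$ range over $\mathbb R^{rd}$; rescaling the directions does not change $\mathcal P_D(W)$. Fix an orthonormal basis in $\mathcal H$ of the polynomials of degree at most $D$. It has $q\le(D+1)^d$ elements.

Choose some $W$ that maximizes $\dim\mathcal P_D(W)$, and a set of index pairs $(j,m)$ whose functions $\langle w_j,x\rangle^m$ form a basis there. For general $W$, let $X_W$ be the matrix whose columns are the coordinates of these functions. Call $W$ *generic* if $\det(X_W^\top X_W)>0$.

Generic $W$ are dense, and each polynomial network depends continuously on its directions. So at an additional error of $\eta/16$, we may replace $\Pi_W$ in (2) by the projection for a generic tuple.

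For generic $W$ we have $\Pi_W=X_W(X_W^\top X_W)^{-1}X_W^\top$. Its $q^2$ entries lie in $[-1,1]$. Each is a ratio of polynomials in $W$ of degree at most $\Delta:=2rD(D+1)$, with positive denominator. Comparing each entry with all multiples of $\eta/(8q)$ in $[-1,1]$ amounts to knowing the signs of $O(q^3/\eta)$ such polynomials.

By Warren (1968), $m$ polynomials of degree at most $\Delta$ in $n$ variables realize at most $O(\Delta m)^n$ sign patterns. So the logarithm of the number of patterns is
$$O(rd\log(\Delta q/\eta))\le r\log(2r)\,\mathrm{poly}(d,1/\eta).$$
Two generic tuples with the same pattern have projections within $\eta/8$ in operator norm.

Choose one representative $W'$ of each pattern. Let $\mathcal N$ be the union of $\eta/16$-nets of the unit balls of the spaces $V_{W'}$, each of size at most $(48/\eta)^{\dim V_{W'}}$. Then $\mathcal N$ has the required size. The total additional error is at most
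$$\frac\eta2+\frac\eta{16}+\frac\eta8+\frac\eta4+\frac\eta{16}=\eta.\qquad∎$$

## 4 Lower-bounds in $L_2([-1,1]^d)$

### 4.1 Sobolev functions

As in Hsu et al., let $\{T_K:K\in\mathbb Z^d\}$ be the orthonormal basis formed by $1$, $\sqrt2\sin(\pi\langle K,x\rangle)$ and $\sqrt2\cos(\pi\langle K,x\rangle)$. For periodic $f$, let $\|f\|_{H^s}^2$ be the sum of the squared norms of all partial derivatives of order at most $s$. The $T_K$ are orthogonal in this norm too. Define
$$Q^{(s)}_{k,d}:=|\{K\in\mathbb Z^d:\|T_K\|_{H^s}\le k\}|.$$

**Theorem 13 (Formal version of Theorem 2).** *For all integers $s,d\ge1$, all $k=\gamma/\epsilon\ge2$ and all $\tau\in(0,1]$,*
$$\frac{Q^{(s)}_{k/(1+\tau),d}}{\mathrm{poly}(d,k,1/\tau)}\ \le\ \max_{\|f\|_{H^s}\le\gamma}\mathrm{Width}_\epsilon(f)\ \le\ Q^{(s)}_{k,d}.$$

**Proof.** Deleting the modes with $\|T_K\|_{H^s}>k$ changes $f$ by at most $\gamma/k=\epsilon$. Each remaining mode is a ridge function. This proves the upper-bound.

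Let $r$ be the maximum in the statement. Since $\|T_K\|_{H^s}\ge|K|$, we have $r\le(2k+1)^d$, so $\log(2r)\le\mathrm{poly}(d,k)$.

Let $E$ be the span of the modes with $\|T_K\|_{H^s}\le k/(1+\tau)$. Its $L_2$ ball of radius $(1+\tau)\epsilon$ lies in the Sobolev ball, so it consists of $3\sqrt d\gamma$-smooth functions. By Theorem 8 with $\eta=\tau\epsilon/2$, it is covered by $e^\Lambda$ balls of radius $(1+\tau/2)\epsilon$. Project their centers onto $E$ and compare volumes:
$$r\cdot\mathrm{poly}(d,k,1/\tau)\ge\Lambda\ge\dim E\cdot\ln\frac{1+\tau}{1+\tau/2}\ge\frac\tau4\dim E.\qquad∎$$

### 4.2 An explicit Lipschitz function

**Theorem 14 (Formal version of Theorem 3).** *Let $d$ and $k=L/\epsilon$ exceed a sufficiently large absolute constant. Put $n=\lfloor d/2\rfloor$ and $\lambda_0=k/(4\sqrt d)$. Let $\lambda=1$ if $1<\lambda_0<4$, and $\lambda=\lambda_0$ otherwise. Then*
$$f(x):=4\epsilon\cos\Big(\lambda\sum_{i=1}^nx_ix_{n+i}\Big)$$
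*is $L$-Lipschitz on $[-1,1]^d$ and satisfies $\mathrm{Width}_\epsilon(f)\ge\exp(\Omega(\mathcal E(k,d)))$. A three-layer ReLU network with $O(kd^2)$ units approximates $f$ uniformly within $\epsilon/2$.*

We first transfer lower-bounds from fixed features to trained networks.

**Lemma 15.** *Let $F(y,z)$ be $L$-Lipschitz on $[-1,1]^n\times[-1,1]^{n'}$, with $|F|\le1\le L$. Let $s_1\ge s_2\ge\cdots$ be its singular values as an integral kernel with respect to the uniform probability measures. If $\mathrm{Width}_{1/4}(F)\le r$, then for some $\Lambda\le r\log(2r)\,\mathrm{poly}(n,L)$,*
$$\sum_{i\le\Lambda}s_i^2\ge\|F\|^2-\tfrac14 .$$

**Proof.** Let $g$ be the approximating network. For every $z$, the function $g(\cdot,z)$ is a network of width $r$, and its directions do not depend on $z$. Every $F(\cdot,z)$ is $O(\sqrt nL)$-smooth. Part 1 of Theorem 8 with $\eta=1/4$ gives one space $V$ of dimension at most $\Lambda$ such that, for all $z$,
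$$\mathrm{dist}(F(\cdot,z),V)\le\|F(\cdot,z)-g(\cdot,z)\|+\tfrac14.$$
Taking $L_2$ norms in $z$, we find that $F$ is within $1/2$ of a kernel of rank at most $\Lambda$. Hence $\sum_{i>\Lambda}s_i^2\le1/4$. ∎

We also use a consequence of Plancherel's theorem. For $y,z$ uniform on $[-1,1]^n$, the kernel $e^{i\lambda\langle y,z\rangle}$ satisfies
$$\|e^{i\lambda\langle y,z\rangle}\|_{\mathrm{op}}^2\le\Big(\frac\pi{2\lambda}\Big)^n.\tag{3}$$

**Proof of Theorem 14.** The Lipschitz constant of $f$ is at most $4\epsilon\lambda\sqrt d\le L$. Let $F(y,z):=\cos(\lambda\langle y,z\rangle)$; an unused coordinate does not affect its singular values. We have
$$\|F\|^2=\frac12+\frac12\Big(\frac1{2\lambda}\int_0^{2\lambda}\frac{\sin t}t\,dt\Big)^n\ge\frac12.$$
Let $r=\mathrm{Width}_\epsilon(f)$. Lemma 15 gives $\sum_{i\le\Lambda}s_i^2\ge1/4$ with $\Lambda\le r\log(2r)\,\mathrm{poly}(d,k)$.

*The case $\lambda\ge4$.* By (3), $s_1^2\le\lambda^{-n/2}$. So $\Lambda\ge\lambda^{n/2}/4$, and $\log\Lambda=\Omega(d\log(k^2/d+2))$.

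*The case $\lambda\le1$.* Expand $F=\sum_{|I|\text{ even}}\pm F_I$ over subsets $I\subseteq[n]$, where
$$F_I(y,z):=\prod_{i\in I}\sin(\lambda y_iz_i)\prod_{i\notin I}\cos(\lambda y_iz_i).$$
In both $y$ and $z$, the function $F_I$ is odd in the coordinates in $I$ and even in the others. So the $F_I$ are orthogonal blocks of the kernel, and the singular values of $F$ are theirs taken together.

Let $\beta:=\mathbb E\sin^2(\lambda y_1z_1)$, which lies in $[\lambda^2/13,\lambda^2/9]$. Then $\|F_I\|^2=\beta^{|I|}(1-\beta)^{n-|I|}$. By the Chernoff bound, the blocks with $|I|<n\beta/2$ have total squared norm at most $e^{-n\beta/8}\le1/8$. In the other blocks, each squared singular value is at most $\beta^{n\beta/2}$. Therefore
$$\Lambda\ge\tfrac18\,\beta^{-n\beta/2}.$$
If $\lambda=\lambda_0$, this gives $\log\Lambda=\Omega(k^2\log(d/k^2+2))$. Otherwise $k^2=\Theta(d)$, and it gives $\log\Lambda=\Omega(d)$.

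In all cases $\log\Lambda=\Omega(\mathcal E(k,d))$. Since $\mathcal E(k,d)/\log(dk)\to\infty$ as $\min(d,k)\to\infty$, the lower-bound on $r$ follows.

*The three-layer network.* Use the identity $ab=(a+b)^2/4-(a-b)^2/4$. In the first hidden layer, interpolate $t^2/4$ on $[-2,2]$ with $\lceil4\sqrt{\lambda n}\rceil$ equal linear pieces. This computes $\lambda\langle y,z\rangle$ within $1/16$. In the second hidden layer, interpolate the cosine on $[-\lambda n-1,\lambda n+1]$ with step at most $1/2$, which costs at most $1/32$. The total error in $f$ is less than $\epsilon/2$, and $O(kd^2)$ units are used. ∎

## Appendix A. Lower-bounds for every log-concave distribution

### A.1 Lipschitz functions

**Theorem 16.** *There are absolute constants $a,k_0>0$ with the following property. For every isotropic log-concave $\mu$ on $\mathbb R^d$ and every $k=L/\epsilon\in[k_0,d^a]$, some $L$-Lipschitz $f$ has $\mathrm{Width}_\epsilon(f)\ge d^{\Omega(k^2)}$.*

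**Proof.** Take $L=1$. We use Theorem 1.5 of Bizeul and Klartag (2025), which gives absolute constants $a\in(0,1/4)$ and $c>0$ such that the following holds for $d^{-a}<t<1$. The $1$-Lipschitz functions with $\|f\|\le1$ contain a $t$-separated set whose cardinality has logarithm $\Omega\big(\binom d{\lfloor c/t\rfloor^2}\big)$.

Take $t=5\epsilon$, and suppose every function in this set has $\mathrm{Width}_\epsilon\le r$. By Theorem 8 with $\eta=\epsilon$, each is within $2\epsilon$ of an element of $\mathcal N$, and these elements are distinct. Thus
$$r\log(2r)\,\mathrm{poly}(d,k)\ge\binom d{\lfloor ck/5\rfloor^2}\ge d^{\Omega(k^2)}.$$
The claim follows when $k_0$ is large enough. ∎

### A.2 One function that is hard for all distributions

We use the localization theorem of Fradelizi and Guédon (2006) in the following form. Suppose a log-concave probability measure on a compact convex set satisfies $m$ inequalities $\int\varphi_i\ge0$, with each $\varphi_i$ continuous. Then so does some log-concave probability measure whose support has affine dimension at most $m$.

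**Theorem 17.** *Let $n$ be sufficiently large and $d\ge2n$. Let $[t]$ denote $t$ clipped to $[-n,n]$, and let $\lambda=Cn^5$ for a sufficiently large absolute constant $C$. Then*
$$f(x):=\cos\Big(\lambda\sum_{i=1}^n[x_i][x_{n+i}]\Big)$$
*has $\mathrm{Width}_{1/10}(f)\ge2^{\Omega(n)}$ under every isotropic log-concave distribution on $\mathbb R^d$.*

The function is $O(n^7)$-Lipschitz, and clipping is active with probability at most $2/n$. So the construction in Section 4.2, with output kept in $[-1,1]$, approximates it to error $o(1)$ with $\mathrm{poly}(n)$ units. Taking $n=\lceil\log^2d\rceil$ gives a lower-bound superpolynomial in $d$ at a polylogarithmic Lipschitz constant. We do not claim that this tradeoff is tight.

**Proof.** Suppose width $r$ suffices. By Lemma 10, after scaling, some continuous network $g$ of width $r$ has $\|f-g\|<1/8$. Conditioning $\mu$ on a large enough ball gives a log-concave measure that satisfies
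$$\mathbb E(f-g)^2\le\tfrac1{64},\qquad|\mathbb Ex_i|\le\tfrac1{8n},\qquad|\mathbb Ex_ix_j-\mathbf 1\{i=j\}|\le\tfrac1{8n}\qquad(i,j\le2n).$$
By localization, the same inequalities hold for a log-concave vector $X$ whose support has dimension $m=O(n^2)$.

Write $X=\mathbb EX+TY$, where $T$ is linear and $Y$ is isotropic and log-concave in $\mathbb R^m$. The first $2n$ coordinates of $X$ have covariance at least $I/2$. So the matrix formed by the first $2n$ rows of $T$ has a right inverse $T'$ of norm at most $\sqrt2$.

Let $\delta=1/(14m)$ and $b=\delta/(18\sqrt n)$, and let $u$ be uniform on $[-1,1]^{2n}$. Then $|bT'u/\delta|\le1/9$. Lemma 7, applied to $Y$, gives
$$\mathbb E_X\mathbb E_u\,(f-g)^2\big((1-\delta)X+\delta\,\mathbb EX+bTT'u\big)\le\tfrac1{32}.$$
By Chebyshev's inequality, $\max_{i\le2n}|X_i|\le n-1$ with probability at least $1/2$. Fix such a value of $X$ for which the inner expectation is at most $1/16$.

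As a function of $u=(y,z)$, the network $g$ still has width at most $r$. Clipping is inactive, so for some fixed $y_0,z_0$ the target is
$$F(y,z)=\cos\big(\lambda\langle y_0+by,\ z_0+bz\rangle\big).$$
This function is $\mathrm{poly}(n)$-Lipschitz. It is the real part of $e^{i\lambda b^2\langle y,z\rangle}$ multiplied by a unimodular function of $y$ and a unimodular function of $z$.

Since $b^2=\Omega(n^{-5})$, we may choose $C$ so that $\lambda b^2\ge2\pi$. Then (3) gives $s_1^2\le4^{-n}$. Applied at twice the frequency, it also gives $\|F\|^2\ge\frac12-\frac128^{-n/2}\ge\frac38$. Lemma 15 now yields
$$r\log(2r)\,\mathrm{poly}(n)\ge4^n/8.\qquad∎$$

## References

- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- M. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Adv. Appl. Math.*, 1999.
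- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- M. Fradelizi and O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.*, 2006.
- D. Hsu, C. Sanford, R. A. Servedio and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
- B. Logan and L. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.*, 1975.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.
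- V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
- E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. *JMLR*, 2022.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.
- L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2027.
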